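# Maximum Model Change on Large Pools: Collapse onto Two Principal Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Model Change (MMC) strategy of Cai et al. queries the longest example inside the margin. We ask what it learns when unlabeled examples are abundant. For an ellipsoidal pool and the Stochastic Gradient Descent (SGD) update, it learns the projection of the target onto the two longest axes of the pool, even if the labels are noiseless and training starts at the target. Diversified batches of size $b$ learn exactly $b+1$ axes. With $m$ random candidates per round in dimension $d$, there is a phase transition at $m^{2/(d+2)}$ labels: below it MMC finds the projection, and above it the target. Finally, on every polytope in dimension at least three, MMC fails to converge to almost every target even when the SVM is retrained exactly.

**Keywords:** Active Learning, Maximum Model Change, SVMs, Consistency.

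## 1 Introduction

Active learning is attractive when unlabeled examples are cheap and labels are costly. A larger pool lets the learner optimize its sampling criterion more accurately. A basic test of a criterion is therefore whether optimizing it well leads to the right classifier.

For Support Vector Machines (SVMs), Cai et al. [1] proposed Maximum Model Change. It keeps the examples with $|\langle w,x\rangle|<\gamma$ and queries the one of largest norm, which causes the largest SGD step. They bounded its label requests by a perceptron argument and compared the bound with one for passive learning. That argument uses only the margin filter, so it leaves open what the maximization does.

In this paper we ask: *what does MMC learn when the pool is large enough for the maximum to be nearly attained?* We show that the maximization creates a drift that does not depend on the labels and erases all but two coordinates of the model. Our contributions are the following.

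- We determine the limit of MMC on ellipsoids with distinct axes, however close to a ball, for single queries and for diversified batches (Theorem 1).
- For finite pools and a positive margin parameter, we find the sharp threshold $m^{2/(d+2)}$ (Theorem 2). MMC can thus need polynomially many labels in the pool size to reach an accuracy that passive learning reaches with a constant number.
- We prove inconsistency for SGD on every semialgebraic pool, and for retrained SVMs on every polytope (Theorems 3 and 4).

Section 2 reviews earlier work. Section 3 describes the geometry of one query, and Section 4 analyzes convergence. Section 5 treats general pools and retraining, and Section 6 concludes.

## 2 Related Work

### 2.1 Active Learning by Model Change

1. **Gradient length.** Settles et al. [2] introduced sampling by expected gradient length. MMC [1] applies this principle to the hinge loss.
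2. **Diverse batches.** Brinker [3] spreads out the angles within a batch. BADGE [4] samples long and diverse gradients, motivated by determinantal point processes. We analyze the deterministic rule that maximizes the determinant.

### 2.2 Theory of Margin-Based Sampling

1. **Convergence.** Kinzel and Ruján [5] studied additive updates on queries orthogonal to the weight vector. Dasgupta et al. [6] showed that the standard perceptron needs $\Omega(\epsilon^{-2})$ labels on the sphere, and gave a faster variant. Raj and Bach [7] proved convergence of randomized uncertainty sampling on separable data.
2. **Failure.** Freund et al. [8] observed that informative queries need not reduce the error. Uncertainty sampling can miss clusters [9], which Mussmann and Liang [10] explain by local minima of the zero-one loss. Țifrea et al. [11] show that it can lose to passive learning when the dimension exceeds the budget.

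In our main setting the dimension is fixed, the distribution is log-concave, the labels are noiseless, and the target is the only local minimum of the zero-one loss. To our knowledge, neither the collapse nor its dependence on the pool size was known. Our matrix tools are classical [12], as is the secular equation in Lemma 4 [13]. The idea that an oscillation accumulates into a slow second-order drift also appears in work on the edge of stability [14].

## 3 Maximum Model Change on Large Pools

### 3.1 Sampling and Update Rules

Let $d\ge3$ and $w_0\neq0$. On a pool $\mathcal U$, MMC with the SGD update is given by Eqs. (11) and (12) of [1]:

$$x_t\in\arg\max\{\|x\|:x\in\mathcal U,\ |\langle w_t,x\rangle|\le\gamma\},\qquad w_{t+1}=w_t+y_tx_t.\tag{1}$$

We use a closed band so that compact pools and the limit $\gamma=0$ are allowed. Write $n_t=\|w_t\|$ and $u_t=w_t/n_t$. A *target* is a unit vector $w^*$, which gives labels $y=\operatorname{sign}\langle w^*,x\rangle$. The letters $c,C$ denote positive constants independent of time and pool size.

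Until Section 5, examples come from the ellipsoid

$$K=\{x:x^{\rm T}Ax\le1\},\qquad A=\operatorname{diag}(a_1,\dots,a_d),\quad 0<a_1<\dots<a_d.$$

Its semi-axes are $r_i=a_i^{-1/2}$. Put $L=a_d-a_1$.

For $\gamma=0$ we also consider *batch MMC*. It chooses $b$ points of $K\cap w_t^\perp$ with the largest Gram determinant and adds $\sum_i y_{t,i}x_{t,i}$ to $w_t$. The case $b=1$ is (1). With $P$ denoting orthogonal projection, define

$$E=\operatorname{span}(e_1,\dots,e_{b+1}),\qquad \bar w=P_Ew^*/\|P_Ew^*\|.$$

### 3.2 Model Change Computation

Let $u=w/\|w\|$. The quadratic form $A$ restricted to $w^\perp$ has eigenvalues $\mu_1\le\dots\le\mu_{d-1}$ and orthonormal eigenvectors $\xi_j$. They satisfy

$$a_j\le\mu_j\le a_{j+1},\qquad (A-\mu_j)\xi_j=q_ju,\quad q_j=u^{\rm T}A\xi_j.\tag{2}$$

If $\langle u,e_i\rangle\ne0$, then no $\mu_j$ equals $a_i$. Otherwise the $i$-th coordinate of (2) would give $q_j=0$ and $\xi_j=\pm e_i$, contradicting $\xi_j\perp u$.

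Let $b\le d-2$ and assume the *gap condition* $\mu_{b+1}>a_{b+1}$, which implies $\mu_b<\mu_{b+1}$. Set

$$V=\operatorname{span}(\xi_1,\dots,\xi_b),\qquad U=\operatorname{span}(\xi_{b+1},\dots,\xi_{d-1}),\qquad q=P_UAu.$$

If the columns of $X$ form a batch spanning a $b$-dimensional space $W$, Hadamard's inequality and interlacing give

$$\det(X^{\rm T}X)=\frac{\det(X^{\rm T}AX)}{\det(A|_W)}\le\frac1{\mu_1\cdots\mu_b}.$$

Equality holds exactly when $W=V$ and $X^{\rm T}AX=I$. The selected batch and its update $v=\sum_i y_ix_i$ therefore satisfy

$$v\in V,\qquad br_d^2\le\|v\|^2\le br_1^2,\qquad \sum_i|\langle w^*,x_i\rangle|\ge r_d\|P_Vw^*\|.\tag{3}$$

Whatever the labels are, no update increases the potential

$$\Phi(w)=\sum_{j>b}(a_{j+1}-\mu_j)\ge0.$$

**Lemma 1.** *Let $w'=w+v$ with $0\neq v\in V$, and let $\eta$ be the angle between $w$ and $w'$. Then $\mu_j(w')\ge\mu_j(w)$ for all $j>b$, and $\Phi(w')\le\Phi(w)-\|q\|^2\sin^2\eta/L$.*

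*Proof.* Since $U\subset w'^\perp$, the Courant–Fischer principle gives the first claim, and also the second if $q=0$.

Otherwise put $v'=\cos\eta\,v/\|v\|-\sin\eta\,u$. This unit vector lies in $w'^\perp$ and is orthogonal to $U$. In the orthonormal pair $(q/\|q\|,v')$, the form $A$ has off-diagonal entry $-\|q\|\sin\eta$. Let $\alpha,\alpha'$ be its diagonal entries and $\theta$ its larger eigenvalue. Then $(\theta-\alpha)(\theta-\alpha')=\|q\|^2\sin^2\eta$, so $\theta\ge\alpha+\|q\|^2\sin^2\eta/L$.

Take an orthonormal basis of $U$ containing $q/\|q\|$, and replace that vector by the eigenvector for $\theta$. This gives an orthonormal family in $w'^\perp$ on which the trace of $A$ is $\sum_{j>b}\mu_j(w)+\theta-\alpha$. By Ky Fan's maximum principle, this trace is at most $\sum_{j>b}\mu_j(w')$. □

**Lemma 2.** *Let $S=\|P_EP_U\|_F^2=\frac12\|P_U-P_{E^\perp}\|_F^2$. Then*

$$(a_{b+2}-a_{b+1})S\le\Phi\le LS,\qquad \|q\|^2\ge(\mu_{b+1}-a_{b+1})^2S,\qquad \operatorname{dist}(u,E)^2\le2S.$$

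*Proof.* The numbers $\pi_i=\|P_Ue_i\|^2\in[0,1]$ sum to $d-b-1$, so $\sum_{i\le b+1}\pi_i=\sum_{i>b+1}(1-\pi_i)=S$. The first claim follows from

$$\Phi=\sum_{i>b+1}a_i(1-\pi_i)-\sum_{i\le b+1}a_i\pi_i.$$

For $j>b$, Eq. (2) gives $|q_j|\ge(\mu_j-a_{b+1})\|P_E\xi_j\|$. Squaring and summing proves the second claim. The third holds because $P_Uu=0$. □

## 4 Theoretical Analysis

### 4.1 Unlimited Pools

Suppose that the labels come from $w^*$ and that the increments of $n_s^2$ lie in a fixed interval $[c,C]$ for $s<t$. Put $\phi_s=\langle u_s,w^*\rangle$. Each query $x$ adds $|\langle w^*,x\rangle|$ to $\langle w_s,w^*\rangle$, so $\phi_t\ge\phi_sn_s/n_t$ for $s\le t$. It follows that

$$\sum_{s<t}\sum_i|\langle w^*,x_{s,i}\rangle|\le C\sqrt t,\qquad \phi_s\ge-\frac{n_0}{n_s},\qquad \phi_t\ge\phi_s-C\,\frac{t-s}t.\tag{4}$$

**Lemma 3.** *Let $P_Ew^*\ne0$. Consider runs as above that satisfy the gap condition, with lengths $t\to\infty$. If*

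$$\max_{t/2\le s\le t}\Phi(w_s)\to0\quad\text{and}\quad\frac1t\sum_{s<t}\|P_{V(w_s)}w^*\|\to0,$$

*then $u_t\to\bar w$.*

*Proof.* Fix $\kappa\in(0,1/2)$. Some $s\in[(1-\kappa)t,t)$ has $\|P_{V(w_s)}w^*\|=o(1)$. At that time Lemma 2 gives

$$\phi_s^2=1-\|P_Vw^*\|^2-\|P_Uw^*\|^2=\|P_Ew^*\|^2+o(1).$$

By (4), $\phi_t\ge\|P_Ew^*\|-C\kappa-o(1)$. Since $\kappa$ is arbitrary, every limit point of $u_t$ is a unit vector of $E$ whose inner product with $w^*$ is at least $\|P_Ew^*\|$. Only $\bar w$ has this property. □

**Theorem 1. (Collapse)** *Run batch MMC on $K$ with $\gamma=0$, $1\le b\le d-2$ and $\langle w_0,e_{b+1}\rangle\ne0$. Let $g=\mu_{b+1}(w_0)-a_{b+1}>0$.*

*(a) For every sequence of labels, $\operatorname{dist}(u_t,E)^2=O(t^{-g^2/L^2})$.*

*(b) If the labels come from a target with $P_Ew^*\ne0$, then $u_t\to\bar w$.*

*Proof.* By Lemma 1 the gap never falls below $g$. Lemmas 1 and 2 then give

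$$\Phi(w_{t+1})\le\Big(1-\frac{g^2}{L^2}\sin^2\eta_t\Big)\Phi(w_t).\tag{5}$$

By (3), the increments of $n_t^2$ lie in $[br_d^2,br_1^2]$. Since $\sin^2\eta_s=1-n_s^2/n_{s+1}^2$, we get $\sum_{s<t}\sin^2\eta_s=\log t+O(1)$. Together with Lemma 2, this proves (a). Part (b) follows from (3), (4) and Lemma 3. □

For example, take $b=1$ and $w_0=w^*=d^{-1/2}(1,\dots,1)$, with $A$ close to the identity. Under the uniform distribution on $K$, the error starts at zero and converges to approximately $\frac1\pi\arccos\sqrt{2/d}$. For large $d$ this is nearly $1/2$.

The bound on the batch size is exact. For $b=d-1$ we have $U=\{0\}$, and the proof of Lemma 3 gives $u_t\to w^*$.

Regularization does not prevent the collapse. Inequality (5) also holds for $w\leftarrow(1-\alpha\lambda)w+\alpha yx$ with constants $\alpha,\lambda>0$ and $\alpha\lambda<1$. In that case $n_t$ is bounded, so $\Phi$ decays geometrically.

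### 4.2 Finite Pools

Now let $b=1$ and $\gamma>0$. With *fresh pools*, each round offers $m$ new independent uniform points of $K$. With a *fixed pool*, the $m$ points are drawn once and queried points are removed. A round with no candidate in the band makes no update.

**Theorem 2. (Phase transition)** *Assume that $2\gamma<r_2^2$, that the first two coordinates of $w^*$ are nonzero, and that $\langle u_0,e_2\rangle\ne0$. Let $w_0=Mu_0$, where $M$ is a sufficiently large constant. Let $m\to\infty$ and $t\to\infty$ with $t\le m$. Then the following limits hold in probability.*

*(a) With fresh pools, $u_t\to\bar w$ if $t/m^{2/(d+2)}\to0$.*

*(b) With fresh pools, $u_t\to w^*$ if $t/m^{2/(d+2)}\to\infty$.*

*(c) With a fixed pool, $u_t\to\bar w$ if $t/m^{2/(d+4)}\to0$.*

The choice $u_0=w^*$ is allowed. The proof compares the drift, which has order $1/t$ per round, with the effect of choosing an imperfect maximizer. For $w=nu$ and $\beta=\gamma/n$, let

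$$\rho=\max\{\|x\|:x\in K,\ |\langle u,x\rangle|\le\beta\}\ge r_2,$$

$$D_\Delta=\{x\in K:|\langle u,x\rangle|\le\beta,\ \|x\|^2\ge\rho^2-\Delta\},\qquad \nu(\Delta)=\Delta^{d/2}\min(\Delta,\beta).$$

We replace $\Phi$ by a potential that also protects the gap condition. On $\{\mu_2>a_2\}$ define

$$\Psi=\sum_{j\ge2}\log\frac{a_{j+1}-a_2}{\mu_j-a_2},\qquad G=\sum_{j\ge2}\frac{q_j^2}{(\mu_j-\mu_1)(\mu_j-a_2)}.$$

Both are smooth there, because $\mu_1$ is simple and both can be expressed through $A|_U$, $q$ and $\mu_1$. The set $\mathcal C$ of unit vectors with $\Psi\le\Psi(u_0)+1$ is compact, and $\mu_2-a_2\ge c$ on it. By Lemma 2, on $\mathcal C$ we have

$$\Phi/L\le\Psi\le C\Phi,\qquad G\ge\|q\|^2/L^2\ge c\Psi.\tag{6}$$

**Lemma 4.** *Uniformly for $u\in\mathcal C$, large $n$, $0\le\delta\le r_1$ and $x\in D_{\delta^2}$, we have $\operatorname{dist}(x,\mathbb R\xi_1)=O(\delta+1/n)$ and*

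$$\Psi(w\pm x)=\Psi(w)-G(u)\frac{\|w\pm x\|^2-n^2}{n^2}+O\Big(\frac\delta n+\frac1{n^3}\Big).$$

*Proof.* We first differentiate $\Psi$. Suppose that all coordinates of $u$ are nonzero. By (2), $(A-\mu_j)^{-1}u=\xi_j/q_j$. So $\mu_j$ is a root of $Q(u,\mu)=u^{\rm T}(A-\mu)^{-1}u$, with $\partial_\mu Q=q_j^{-2}$ and $\nabla_uQ=2\xi_j/q_j$.

For $j\ge2$, apply $\xi_1^{\rm T}(A-\mu_j)^{-1}$ to the identity $(A-\mu_j)\xi_1=(\mu_1-\mu_j)\xi_1+q_1u$. This gives $Q(\xi_1,\mu_j)=-1/(\mu_j-\mu_1)$. Implicit differentiation now yields

$$\nabla\mu_j=-2q_j\xi_j,\qquad \mu_j(u+\theta\xi_1)=\mu_j+\frac{q_j^2\theta^2}{\mu_j-\mu_1}+O(\theta^3).$$

Therefore

$$\nabla\Psi=2\sum_{j\ge2}\frac{q_j\xi_j}{\mu_j-a_2},\qquad \tfrac12\xi_1^{\rm T}\nabla^2\Psi\,\xi_1=-G.\tag{7}$$

By continuity, (7) holds on all of $\mathcal C$.

Next we locate $x$. Write $x=\theta\xi_1+z+\ell u$ with $z\in U$ and $|\ell|\le\beta$. Put $B=A|_U-\mu_1\succeq cI$ and $z'=-\ell B^{-1}q$. Completing the square gives

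$$x^{\rm T}Ax=\mu_1\|x\|^2+(z-z')^{\rm T}B(z-z')+2\ell q_1\theta+k\ell^2,$$

where $k$ depends only on $u$.

Choose $x'=\theta'\xi_1+z'+\ell u\in\partial K$ with $\theta\theta'\ge0$. For large $n$ it exists and $|\theta'|\ge c$. It lies in the band, so $H=\|x'\|^2-\|x\|^2\le\delta^2$. With $e=\|z-z'\|$ we have

$$|\theta'-\theta|\le C|\theta'^2-\theta^2|\le C(|H|+e^2+\beta e).$$

The inequality $x^{\rm T}Ax\le x'^{\rm T}Ax'$ thus gives

$$ce^2\le\mu_1H+C\beta(|H|+e^2+\beta e).$$

For small $\beta$, the sum $\mu_1H+C\beta|H|$ is at most $C\delta^2$ for either sign of $H$. Hence $e=O(\delta+\beta^2)$, which proves the first claim.

Finally, (7) gives

$$\langle\nabla\Psi,x\rangle=-2\ell G+O(\delta+\beta^2),\qquad \tfrac12x^{\rm T}\nabla^2\Psi\,x=-G\|x\|^2+O(\delta+\beta).$$

Expand $\Psi(u+x/n)$ to second order and use $\|w+x\|^2-n^2=2\ell n+\|x\|^2$. The same argument applies to $-x\in D_{\delta^2}$. □

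**Lemma 5.** *If $\beta\le r_2/2$ and $\Delta\le r_1^2$, then $\operatorname{vol}D_\Delta\ge c\,\nu(\Delta)$.*

*Proof.* Let $x^\circ$ attain $\rho$. Its distance from $\mathbb Ru$ is at least $r_2/2$. The Lagrange condition $x^\circ\in\operatorname{span}(Ax^\circ,u)$ therefore gives $Ax^\circ\in\operatorname{span}(x^\circ,u)$.

Consider $x=(1-a)x^\circ+\ell u+z$ with $z\perp x^\circ,u$. For small $a\geq0$, $\ell$ and $z$,

$$x^{\rm T}Ax\le(1-a)^2+C(|\ell|+\|z\|^2),\qquad \|x\|^2\ge(1-a)^2\rho^2-2r_1|\ell|.$$

Choose a small constant $c_1$ and then a much smaller $c_2$. Take $a\in[c_1\Delta,2c_1\Delta]$, $\|z\|^2\le c_2\Delta$, and $|\ell|\le\min(c_2\Delta,\beta)$ with $\ell\langle u,x^\circ\rangle\le0$. All these points lie in $D_\Delta$, and they fill volume at least $c\nu(\Delta)$. □

**Lemma 6.** *Fix $\epsilon>0$. Uniformly for $|\langle u,w^*\rangle|\le1-\epsilon$ and sufficiently small $\beta,\Delta,\tau$,*

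$$\operatorname{vol}\{x\in D_\Delta:|\langle w^*,x\rangle|\le\tau\}\le C\tau\,\nu(\Delta)/\sqrt\Delta.$$

*Proof.* Let $\mathcal Z$ be the compact set of pairs $(u^\circ,x^\circ)$ such that $|\langle u^\circ,w^*\rangle|\le1-\epsilon$, the point $x^\circ$ is a longest point of $K\cap(u^\circ)^\perp$, and $x^\circ\perp w^*$. As $\beta,\Delta,\tau\to0$, the pairs $(u,x)$ in question approach $\mathcal Z$ uniformly. So it suffices to prove the bound near one pair of $\mathcal Z$.

Write $(A-\mu)x^\circ=pu^\circ$ with $\mu=\mu_1(u^\circ)\le a_2$. By the assumption on $w^*$, no eigenvector of $A$ with eigenvalue at most $a_2$ is orthogonal to $w^*$. This has two consequences.

- We have $p\ne0$.
- The form $A-\mu$ is positive definite on $Y=\{w^*,u^\circ,x^\circ\}^\perp$. Indeed, it is semidefinite on $(u^\circ)^\perp$, so a nonzero null vector $z\in Y$ would satisfy $(A-\mu)z=p'u^\circ$. Then $pz-p'x^\circ$ would be an eigenvector of the excluded kind.

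The vectors $w^*,u^\circ,Ax^\circ$ form a basis of $Y^\perp$. Hence, for $u$ near $u^\circ$,

$$(h,\ell,\sigma,z)=(\langle w^*,x\rangle,\ \langle u,x\rangle,\ 1-x^{\rm T}Ax,\ P_Yx)$$

are smooth coordinates near $x^\circ$, on a fixed cube about the origin. At $u=u^\circ$, the function $f=\|x\|^2$ satisfies

$$\mu f=1-\sigma-2p\ell-(x-x^\circ)^{\rm T}(A-\mu)(x-x^\circ).$$

After shrinking the neighborhoods, we therefore have $f_\sigma\le-c$, $|f_\ell|\ge c$ and $\nabla_z^2f\preceq-cI$.

All points of the cube with $\sigma\ge0$ and $|\ell|\le\beta$ satisfy $f\le\rho^2$. Let $\ell^\circ=\pm\beta$ be the endpoint toward which $f$ increases. On $D_\Delta$ it follows that

$$0\le\sigma\le C\Delta,\qquad |\ell-\ell^\circ|\le C\min(\Delta,\beta),\qquad f(h,\ell^\circ,0,z)\ge\rho^2-\Delta.$$

Fix $h$. If two values of $z$ satisfy the last inequality, strong concavity at their midpoint shows that they are within $C\sqrt\Delta$ of each other. Since $\dim Y=d-3$, the volume is at most $C\tau\cdot\Delta\cdot\min(\Delta,\beta)\cdot\Delta^{(d-3)/2}$. □

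*Proof of Theorem 2.* Let $\delta_s^2=\rho_s^2-\|x_s\|^2$, with $\delta_s=r_1$ if there is no candidate in the band. Put $\omega=r_2^2-2\gamma$, and call round $s$ *good* if $\delta_s^2\le\omega/2$. Stop the run at the first round that is not good. Before then, the increments of $n_s^2$ lie in $[\omega/2,\,r_1^2+2\gamma]$. So (4) applies and $\beta_s\ge c/\sqrt{s+1}$.

For fresh pools, Lemma 5 gives

$$\Pr(\delta_s>\lambda\mid\text{past})\le\exp\big(-cm\lambda^d\min(\lambda^2,\beta_s)\big).\tag{8}$$

In particular, the first $m$ rounds are good with probability at least $1-me^{-c\sqrt m}$.

*(a)* While the rounds are good and $u_s\in\mathcal C$, Lemma 4 and (6) give

$$\Psi(w_{s+1})\le(1-c/n_s^2)\Psi(w_s)+C(\delta_s/n_s+n_s^{-3}),$$

with constants independent of $M$. We have $\sum_sn_s^{-3}\le C/M$ and $n_s^2\le M^2+Cs$. Put $Z=\sum_{s<t}\delta_s/\sqrt{s+1}$. If $M$ is large and $Z$ is small, induction shows that for all $s\le t$ we have $u_s\in\mathcal C$ and

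$$\Psi(w_s)\le\Psi(w_0)+C/M+CZ,\qquad \Psi(w_s)\le\varepsilon_s+CZ.\tag{9}$$

Here $\varepsilon_s$ is deterministic. It tends to zero because $\sum_s(M^2+Cs)^{-1}$ diverges and the errors $n_s^{-3}$ have a summable bound.

For $s\le m^{2/(d+2)}$, integrating (8) gives

$$\mathbb E[\delta_s\mid\text{past}]\le Cm^{-1/(d+2)}+C(m\beta_s)^{-1/d}\le Cm^{-1/(d+2)}.$$

Consequently

$$\mathbb EZ\le C\sqrt t\,m^{-1/(d+2)}\to0.\tag{10}$$

By (6) and (9), the first hypothesis of Lemma 3 holds in probability. In a good round $\|x_s\|\ge c$, so Lemma 4 gives

$$\|P_{V(w_s)}w^*\|\le C\big(|\langle w^*,x_s\rangle|+\delta_s+1/n_s\big).$$

By (4), the average of this over $s<t$ is at most $C(1+Z)/\sqrt t$. Lemma 3 proves (a).

*(b)* Fix a small $\epsilon>0$. Consider a round $s\in[t/2,t)$ with $|\phi_s|\le1-\epsilon$. Choose $\Delta$ so that $m\nu(\Delta)=C_0$ for a large constant $C_0$. Then $\Delta\ge m^{-2/(d+2)}$, and $\Delta\to0$ because $m\beta_s\ge c\sqrt m$.

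By Lemma 5, the pool meets $D_\Delta$ with probability at least $3/4$. Let $\tau=cm^{-1/(d+2)}$ with $c$ small. By Lemma 6 and a union bound, the pool meets $D_\Delta\cap\{|\langle w^*,x\rangle|\le\tau\}$ with probability at most $1/4$. Thus $|\langle w^*,x_s\rangle|>\tau$ with conditional probability at least $1/2$.

Suppose that $\phi_t<1-2\epsilon$. By (4), for some $\kappa=\kappa(\epsilon)>0$, each of the last $\kappa t$ rounds has $|\phi_s|\le1-\epsilon$. By Azuma's inequality, outside an event of probability $e^{-c\kappa t}$, at least a quarter of them have $|\langle w^*,x_s\rangle|>\tau$. Then (4) forces $\kappa t\tau/4\le C\sqrt t$. We conclude that

$$\Pr(\phi_t<1-2\epsilon)\to0\quad\text{whenever } C_\epsilon m^{2/(d+2)}\le t\le m.\tag{11}$$

*(c)* We use the following consequence of the relative Vapnik–Chervonenkis inequality [15]. For a class of finite VC dimension, with probability at least $1-1/m$, every set of probability $p\ge C\log m/m$ contains at least $mp/2$ sample points. The sets $D_\Delta$, over all $u,\beta,\Delta$, form such a class.

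Take $\Delta=C((t+\log m)/m)^{2/(d+2)}$. The assumption on $t$ gives $\Delta=o(1/t)$, so $\Delta\le\beta_s$ for $s\le t$. By Lemma 5, each set $D_\Delta$ encountered contains more than $t$ pool points, and hence an unqueried one. Thus every round is good and $Z\le2\sqrt{t\Delta}\to0$. The rest of the proof of (a) applies. □

**Corollary.** *In the setting of Theorem 2 with fresh pools, suppose that $\Psi(u_0)<\Psi(w^*)$, as holds if $u_0\in E$ and $w^*\notin E$. Fix $\epsilon$ sufficiently small and $M$ sufficiently large, and let $T$ be the first time that $\|u_t-w^*\|\le\epsilon$. For MMC, $T$ has order $m^{2/(d+2)}$ in probability. For passive learning, which draws a random example and adds $yx$ whenever $y\langle w,x\rangle<\gamma$, the expectation of $T$ is finite and independent of $m$.*

*Proof.* The upper bound for MMC is (11). For the lower bound, the $\epsilon$-neighborhood of $w^*$ has $\Psi\ge\Psi(u_0)+c$. By (9), (10) and Markov's inequality, $\Pr(T\le\kappa m^{2/(d+2)})\le C\sqrt\kappa+o(1)$ for $0<\kappa\le1$.

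Before time $T$, the passive learner has probability at least $c$ of drawing a misclassified point with $|\langle w^*,x\rangle|\ge c$. So $\langle w_t,w^*\rangle$ has a positive drift, while $n_t^2\le M^2+Ct$. For $N=\mathbb E\min(T,t)$, Jensen's inequality gives $cN-M\le\sqrt{M^2+CN}$. Let $t\to\infty$. □

Thus a larger pool can make MMC worse than passive learning by an unbounded factor. This is compatible with the theorem of [1], which assumes a fixed separation margin. It shows that comparing the two upper bounds does not order the two algorithms.

## 5 Linkage with General Pools and Retrained SVMs

The explicit limit is special to ellipsoids, but inconsistency is much more general. In this section the pool is a compact set $K\subset\mathbb R^d$ with the origin in its interior. Measure refers to surface measure on the unit sphere.

**Theorem 3. (General pools)** *Let $K$ be semialgebraic, let $\gamma=0$, and break ties in (1) lexicographically. For each $w_0$, the set of limits of $u_t$, over all label sequences, has measure zero. In particular, almost no target is learned.*

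*Proof.* The query $x(u)$ is a semialgebraic function of $u$, with norm bounded above and below. Such a function is real-analytic on an open set of full measure with finitely many components [16]. On that set $\xi=x/\|x\|$ is a unit tangent field. Let $\chi=\nabla_\xi\xi$ be its geodesic curvature vector, which is orthogonal to $\xi$. Each update moves $u_t$ along the great circle tangent to $\pm\xi(u_t)$, through an angle $\eta_t\asymp t^{-1/2}$.

Suppose that $u_t\to u$ and $\chi(u)\ne0$. The flow-box theorem gives a smooth function $I$ near $u$ that is constant along $\xi$ and has $dI(\chi)=-1$ at $u$. Differentiating $dI(\xi)=0$ along $\xi$ gives $\operatorname{Hess}I(\xi,\xi)=1$ at $u$. Hence, for either label and all large $t$,

$$I(u_{t+1})\ge I(u_t)+\eta_t^2/4.$$

This is impossible because $\sum_t\eta_t^2=\infty$. On a component where $\chi\not\equiv0$, limits therefore lie in the zero set of $\chi$, which is null by analyticity.

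On a component where $\chi\equiv0$, the integral curves of $\xi$ are arcs of great circles. A run converging to a point of that component eventually stays in a small geodesic ball inside it. From then on it follows a single great circle, which is determined by a finite string of labels. There are countably many such circles, and their union is null because $d\ge3$. □

On polytopes, such as a box of normalized features, the labels themselves carry too little information.

**Theorem 4. (Retraining)** *Let $K$ be a polytope. Select queries as in (1), with deterministic tie-breaking, and let $w_t$ be any deterministic function of the labeled examples, starting from a fixed finite set. Then the targets for which $u_t\to w^*$ and $\gamma/n_t\to0$ form a null set.*

*In particular, let $0\le\gamma<1$ and $\lambda>0$, and let $w_t$ minimize*

$$\frac\lambda2\|w\|^2+\sum_i[1-y_i\langle w,x_i\rangle]_+$$

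*over the labeled examples. Then $u_t\not\to w^*$ for almost every target. The same holds for the hard-margin SVM.*

*Proof.* Each edge $e$ of $K$ spans a two-dimensional subspace $\Pi_e$. Let $v_e$ be its direction, and let $x_e(u)$ be the intersection of its line with $u^\perp$. The function $\|x_e(u)\|^2$ is rational, with gradient

$$-2\,\frac{\langle x_e,v_e\rangle}{\langle u,v_e\rangle}\,x_e,$$

which is nonzero almost everywhere. If two of these functions agree on a set of positive measure, they agree identically. Then $x_e\parallel x_{e'}$ almost everywhere, so $\Pi_e=\Pi_{e'}$. Hence almost every $u$ has two properties: it is orthogonal to no vertex, and all longest points of $K\cap u^\perp$ are interior to edges spanning one plane $\Pi(u)$.

Let $w^*$ be such a direction, and suppose that $u_t\to w^*$ and $\gamma/n_t\to0$. Each query is a vertex of the intersection of $K$ with the band, so it lies on an edge of $K$. Every limit point of the queries is a longest point of $K\cap(w^*)^\perp$. Thus all but finitely many queries lie in $\Pi(w^*)$.

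For a finite label string $\sigma$ and an edge plane $\Pi$, consider the targets whose labels begin with $\sigma$, whose later queries lie in $\Pi$, and for which $u_t\to w^*$. This set is Borel, because each $w_t$ depends on finitely many signs. If two of its targets have positively proportional projections onto $\Pi$, they generate the same run and are therefore equal. Since $\dim\Pi^\perp\ge1$, Fubini's theorem shows that the set is null. A countable union over $(\sigma,\Pi)$ proves the first claim.

For the SVMs, it remains to show that $u_t\to w^*$ implies $n_t\to\infty$ when $\gamma>0$. Otherwise $w_t$ converges along an infinite set $J$ of times. After discarding finitely many of them, we have $|\langle w_t,x_s\rangle|<1$ for all $s<t$ in $J$. This is already impossible for the hard-margin SVM.

For the soft-margin SVM, optimality gives $\lambda w_t=\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[0,1]$, and $\alpha_s=1$ for these $s$. Each $x_s$ is a vertex of $K$ or satisfies $|\langle u_s,x_s\rangle|=\gamma/n_s$. In both cases $|\langle w^*,x_s\rangle|\ge c$ for large $s\in J$. Therefore

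$$\lambda\langle w_t,w^*\rangle=\sum_i\alpha_i|\langle w^*,x_i\rangle|\to\infty$$

along $J$, a contradiction. □

## 6 Conclusions

On an unlimited ellipsoidal pool, MMC converges to the projection of the target onto the two longest axes, and each additional point in a diversified batch recovers one more axis. On fresh finite pools, MMC reaches the target because its maximization is imperfect, and it needs on the order of $m^{2/(d+2)}$ labels to do so. On polytopes, exact retraining does not restore consistency.

The dimension is fixed throughout. The threshold $m^{2/(d+2)}$ is large only for pools exponential in $d$, so our results do not conflict with the small-pool experiments of [1]. We have not determined the sharp threshold for a single fixed pool, the behavior of SGD when $2\gamma\ge r_2^2$, or the limit of the retrained SVM on an ellipsoid.

## References

1. Cai, W., Zhang, Y., Zhou, S., Wang, W., Ding, C., Gu, X.: Active learning for support vector machines with maximum model change. In: Proc. of ECML PKDD, pp. 211–226 (2014)
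2. Settles, B., Craven, M., Ray, S.: Multiple-instance active learning. In: Advances in NIPS 20, pp. 1289–1296 (2008)
3. Brinker, K.: Incorporating diversity in active learning with support vector machines. In: Proc. of ICML (2003)
4. Ash, J.T., Zhang, C., Krishnamurthy, A., Langford, J., Agarwal, A.: Deep batch active learning by diverse, uncertain gradient lower bounds. In: Proc. of ICLR (2020)
5. Kinzel, W., Ruján, P.: Improving a network generalization ability by selecting examples. Europhysics Letters 13, 473–477 (1990)
6. Dasgupta, S., Kalai, A.T., Monteleoni, C.: Analysis of perceptron-based active learning. Journal of Machine Learning Research 10, 281–299 (2009)
7. Raj, A., Bach, F.: Convergence of uncertainty sampling for active learning. In: Proc. of ICML (2022)
8. Freund, Y., Seung, H.S., Shamir, E., Tishby, N.: Selective sampling using the query by committee algorithm. Machine Learning 28, 133–168 (1997)
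9. Dasgupta, S., Hsu, D.: Hierarchical sampling for active learning. In: Proc. of ICML (2008)
10. Mussmann, S., Liang, P.: Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In: Proc. of NeurIPS (2018)
11. Țifrea, A., Clarysse, J., Yang, F.: Margin-based sampling in high dimensions: when being active is less efficient than staying passive. In: Proc. of ICML (2023)
12. Bhatia, R.: Matrix Analysis. Springer (1997)
13. Golub, G.H.: Some modified matrix eigenvalue problems. SIAM Review 15, 318–334 (1973)
14. Arora, S., Li, Z., Panigrahi, A.: Understanding gradient descent on the edge of stability in deep learning. In: Proc. of ICML (2022)
15. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375 (2005)
16. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
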